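# How Rare Is a Duality Gap for the CDT Subproblem? Sharp Asymptotics for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that strong duality fails when a random quadratic function is minimized over a ball of radius $\Delta$ in $\mathbb R^n$, subject to one random quadratic inequality. Ai and Zhang characterized this failure and observed that it is rare. We determine how rare it is when the two coefficient matrices are independent samples of the Gaussian orthogonal ensemble. For fixed $\Delta$, the probability is asymptotic to an explicit constant times $n^{-3/2}\tanh^n(3\operatorname{arcsinh}\Delta)$. For the unit ball this is about $15.8\,n^{-3/2}(49/50)^{n/2}$. The exponential decay is not uniform in the radius: the supremum of the probability over all radii is asymptotic to a constant times $n^{-1/3}$, and the worst radii have order $n^{1/6}$. Both results persist when the second constraint is convexified by adding a suitable multiple of the ball constraint. For i.i.d. centered bounded entries and a fixed radius we prove exponential decay, without identifying the rate.

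**Keywords:** CDT subproblem, strong Lagrangian duality, SDP relaxation, hard case, random matrices.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26, 60B20.

## 1 Introduction

The subject of this paper is the quadratic program

$$(QP)\qquad\begin{array}{ll}\text{minimize}&q_0(x)\\ \text{subject to}&q_1(x)=\|x\|^2-\Delta^2\le0,\\ &q_2(x)\le0,\end{array}$$

where $x\in\mathbb R^n$ and $q_0,q_2$ are quadratic functions. With a convex $q_2$, it is the trust region subproblem of Celis, Dennis and Tapia [10], known as the CDT subproblem. Under the Slater condition, the Lagrangian dual has the same value $v(SP)$ as the SDP relaxation $(SP)$. This value may be smaller than $v(QP)$. Chen and Yuan [11] and Beck and Eldar [5] gave sufficient conditions for equality. Ai and Zhang [1] then proved that a gap occurs exactly when a condition they call Property $\mathcal I$ holds.

Both [5] and [1] report that gaps are rare on random data. In [1], the matrices of $q_0$ and $q_2$ were filled with independent uniform entries. Property $\mathcal I$ held in 3 of 30 trials for $n=5$, and in none of 30 trials for $n=50$. We ask for the law behind these observations: what is the probability of a gap, and which radius makes it largest?

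We work with the Gaussian version of that experiment. Let $\mathrm{GOE}(k)$ be the law of a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance 2 on the diagonal and 1 off it. Take independent matrices

$$M_i=\begin{bmatrix}c_i&-b_i^T\\-b_i&Q_i\end{bmatrix}\sim\mathrm{GOE}(n+1),\qquad p_i(x)=x^TQ_ix-2b_i^Tx+c_i,\qquad i=0,2,$$

and set

$$q_0=p_0,\qquad q_2=p_2+\tau q_1,\qquad 0\le\tau=\tau_n=o(n).\tag{1.1}$$

The choice $\tau=0$ corresponds to the experiment in [1]. For $\tau=n^{3/4}$, the function $q_2$ is strictly convex except with probability $O(e^{-\gamma n^{3/2}})$ for some $\gamma>0$. This is negligible in all our estimates, so genuine CDT subproblems are covered too.

Let $\mathcal G$ be the event that the Slater condition holds and $v(SP)<v(QP)$, and put $P_n(\Delta)=\mathbb P(\mathcal G)$. We find an asymptotic formula for $P_n(\Delta)$ at every fixed radius. For the unit ball it reads

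$$P_n(1)\sim\frac{175\sqrt{105}}{64\sqrt\pi}\;n^{-3/2}\left(\frac{49}{50}\right)^{n/2}.\tag{1.2}$$

The decay is exponential but slow: the last factor is still about $0.60$ at $n=50$. We also show that $n^{1/3}P_n(\delta n^{1/6})$ converges, uniformly in $\delta>0$, to an explicit functional of the edge of the GOE spectrum. Consequently $\sup_\Delta P_n(\Delta)$ has exact order $n^{-1/3}$.

The closest results we know are those of Burer and Ye [9] and of Wang and Kılınç-Karzan [17]. For related random models with few constraints, they prove that the relaxation is exact with probability tending to one. They do not determine the order of the failure probability. Integral formulas for random semidefinite programs and random spectrahedra appear in [2] and [8], and a squared GOE determinant like ours occurs in [8]. The random trust region problem without a second constraint was studied by Fyodorov and Le Doussal [12], who identified the scale $n^{1/6}$; see also [4, 6]. Random series like the one in Section 5 occur in [4].

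The paper proceeds as follows. Section 2 converts the criterion of Ai and Zhang into an exact formula of Kac–Rice type for $P_n(\Delta)$. Section 3 computes the distribution that enters this formula. Section 4 treats a fixed radius and bounds the size of the gap when it occurs. Section 5 finds the worst radius, and Section 6 returns to the uniform entries of [1].

Throughout, $n\ge3$. The eigenvalues of $Q$ are $\lambda_1(Q)\le\dots\le\lambda_n(Q)$, $H^+$ is the pseudoinverse of $H$, and $a_+=\max(a,0)$. The letters $C,\gamma$ denote positive constants independent of $n$, which may change from line to line. We use the GOE eigenvalue density, the semicircle law, the convergence of the extreme eigenvalues and standard concentration inequalities as presented in [3].

## 2 The gap condition along a rotating pencil

We start from the multiplier form of Property $\mathcal I$, rescaled to radius $\Delta$.

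**Theorem 2.1** (Ai and Zhang [1, Theorem 5.2]). *Under the Slater condition, $v(SP)<v(QP)$ if and only if there are $y_1,y_2>0$ such that $L=q_0+y_1q_1+y_2q_2$ has a positive semidefinite Hessian of rank $n-1$, and has two minimizers $x_\pm\in\mathbb R^n$ with $\|x_\pm\|=\Delta$ and $q_2(x_+)q_2(x_-)<0$.*

The existence of such multipliers has three consequences.

1. The Slater condition holds, since $q_2<0$ at one of the points $x_\pm$.
2. We have $v(SP)=\min L$. Indeed, a convex combination of the two lifted points is feasible for $(SP)$ and attains this lower bound.
3. The multiplier $y_2$ is unique. The concave function $y\mapsto\min_{\|x\|\le\Delta}(q_0+yq_2)$ has the supergradients $q_2(x_\pm)$ at $y_2$. They have opposite signs, so $y_2$ is its only maximizer.

Write $y_2=\tan\theta$ and rotate the data:

$$M(\theta)=\cos\theta\,M_0+\sin\theta\,M_2,\qquad M'(\theta)=-\sin\theta\,M_0+\cos\theta\,M_2 .$$

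For a matrix $M$, let $c,b,Q$ be its blocks and $p$ its quadratic function. Primes refer to a second matrix $M'$.

Call $M$ *hard* if $\lambda_1(Q)$ is simple and $b$ is orthogonal to the corresponding unit eigenvector $v$. The name refers to the hard case of the trust region problem; see [15] for its connection with duality gaps. For a hard $M$ define

$$\lambda=-\lambda_1(Q),\quad H=Q+\lambda I,\quad x_0=H^+b,\quad r=\|x_0\|,\quad s=(\Delta^2-r^2)_+^{1/2},$$

$$D=\lambda\Delta^2+b^Tx_0-c,\qquad \zeta=p'(x_0)+s^2v^TQ'v,\qquad\eta=v^T(Q'x_0-b').$$

**Lemma 2.2.** *The event $\mathcal G$ occurs if and only if, for some $\theta\in(0,\pi/2)$, the matrix $M(\theta)$ is hard and the pair $(M(\theta),M'(\theta))$ satisfies*

$$r<\Delta,\qquad\tau\sin\theta<\lambda,\qquad|\zeta-D\tan\theta|<2s|\eta|.\tag{2.1}$$

*This angle is unique, and we denote it by $\theta^*$.*

**Proof.** We have $\cos\theta\,L=p+(y_1\cos\theta+\tau\sin\theta)q_1$. This function is convex, has a Hessian of rank $n-1$ and has minimizers exactly when $M(\theta)$ is hard and $y_1\cos\theta+\tau\sin\theta=\lambda$. Then $y_1>0$ is the second inequality in (2.1).

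The minimizers form the line $x_0+\mathbb Rv$. It meets the sphere twice exactly when $r<\Delta$, namely at $x_\pm=x_0\pm sv$. At these points $p=-D$ and $p'=\zeta\pm2s\eta$. Since $p_2=\sin\theta\,p+\cos\theta\,p'$, we get

$$q_2(x_\pm)=\cos\theta\,(\zeta-D\tan\theta\pm2s\eta).\tag{2.2}$$

The two values have opposite signs exactly when the third inequality holds. Now apply Theorem 2.1 and the remarks after it. $\square$

Since $\theta^*$ is unique, the probability of a gap equals an expected number of crossings. A *random hard matrix* is obtained by taking independent $Q\sim\mathrm{GOE}(n)$ and $c\sim N(0,2)$, and then a standard Gaussian vector $b$ in $v^\perp$.

**Proposition 2.3.** *Let $M$ be a random hard matrix, and let $M'\sim\mathrm{GOE}(n+1)$ be independent of it. For every Borel set $\mathcal B$,*

$$\mathbb P\big(\mathcal G,\ (\theta^*,M(\theta^*),M'(\theta^*))\in\mathcal B\big)=\frac1{\sqrt{2\pi}}\,\mathbb E\int_0^{\pi/2}|\eta|\,\mathbf 1\{(2.1)\text{ holds},\ (\theta,M,M')\in\mathcal B\}\,d\theta .$$

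**Proof.** Where $\lambda_1(Q)$ is simple, choose locally a smooth orthogonal matrix $[v,V]$. Use $Q$, $c$, $V^Tb$ and $\psi=v^Tb$ as coordinates for $M$. This change of variables preserves volume. Under the GOE law, $\psi$ is a standard Gaussian independent of the other coordinates. The hard matrices form the hypersurface $\psi=0$.

Consider the map that sends $(\theta,M,M')$, with $M$ hard, to the pair $(M_0,M_2)$ for which $M(\theta)=M$ and $M'(\theta)=M'$. Rotations preserve both volume and the Gaussian density of the pair. Hence the absolute Jacobian of this map is $|d\psi/d\theta|$. From $dM/d\theta=M'$ and $dv/d\theta=-H^+Q'v$ we obtain

$$d\psi/d\theta=v^Tb'-v^TQ'H^+b=-\eta .$$

By Lemma 2.2, the map is a bijection from the triples satisfying (2.1) onto $\mathcal G$. The area formula gives the assertion, the factor $(2\pi)^{-1/2}$ being the density of $\psi$ at zero. $\square$

In particular,

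$$P_n(\Delta)=\frac{\mathbb EW}{\sqrt{2\pi}},\qquad W=\mathbb E\Big[\int_0^{\pi/2}|\eta|\,\mathbf 1\{(2.1)\}\,d\theta\ \Big|\ M\Big].\tag{2.3}$$

The vectors $(1,x_0)$ and $(0,v)$ are orthogonal. Thus, given $M$, the variables $\zeta$ and $\eta$ are independent centered Gaussians, with variances $2(1+r^2)^2+2s^4$ and $1+r^2$. It follows that $W$ depends on $M$ only through $(\lambda,r,D)$.

Put $R=1+\Delta^2$. For $T\ge1$, define $W_T$ like $W$, with the additional restrictions

$$|\eta|\le T\sqrt{1+r^2},\qquad D\tan\theta\le2TR.\tag{2.4}$$

**Lemma 2.4.** *We always have $W\le2\sqrt R\,\mathbf 1\{r<\Delta,\lambda>0\}$. If $D>0$, then*

$$W\le\overline W:=\frac{2s(1+r^2)}{D}.$$

*If moreover $\lambda D>2TR\tau$, then*

$$W_T\ge\frac{1-\varepsilon_T}{1+(2TR/D)^2}\,\overline W,$$

*where $\varepsilon_T$ depends only on $T$ and tends to zero as $T\to\infty$.*

**Proof.** The first bound follows from $\mathbb E[|\eta|\mid M]\le\sqrt{1+r^2}$. For the others we may assume $r<\Delta$. Condition on $M$ and $\eta$, and put $\rho=2s|\eta|$. Substitute $y=D\tan\theta$, so that $d\theta=dy/(D(1+y^2/D^2))$. By the symmetry of $\zeta$,

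$$\int_0^\infty\mathbb P(|\zeta-y|<\rho)\,dy=\rho .$$

Hence $W\le\mathbb E[2s\eta^2\mid M]/D=\overline W$.

Under (2.4) we have $\tau\sin\theta\le\tau y/D<\lambda$ and $\rho\le T(s^2+1+r^2)=TR$. Since $\zeta$ has variance at most $2R^2$,

$$\int_{2TR}^\infty\mathbb P(|\zeta-y|<\rho)\,dy\le2\rho\,\mathbb P(\zeta>TR)\le2\rho\,\mathbb P(\sqrt2\,\xi>T),$$

where $\xi$ is a standard Gaussian. The last claim follows with $1-\varepsilon_T=\big(1-2\mathbb P(\sqrt2\,\xi>T)\big)\,\mathbb E[\xi^2;|\xi|\le T]$. $\square$

## 3 The distribution of a random hard matrix

For fixed $\Delta$, the event $r<\Delta$ is exponentially unlikely. We therefore need an exact description of the law of $r$ and of the other variables given $r$. Put

$$N=n-2,\qquad u=r^2,\qquad\kappa=\frac{1+4u}{4(1+2u)}\in\Big[\frac14,\frac12\Big).$$

With $G\sim\mathrm{GOE}(N)$, define

$$a_N(\kappa)=\frac1{\sqrt\pi\,N!}\int_{-\infty}^\infty e^{-\kappa\lambda^2}\,\mathbb E\det(G+\lambda I)^2\,d\lambda .$$

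Let $\mathbb P_u$ be the following probability law. The pair $(\lambda,G)$ has density proportional to $\mathbf 1\{\lambda>0\}e^{-\kappa\lambda^2}\det(G+\lambda I)^2$ with respect to $d\lambda\otimes\mathrm{GOE}(N)$. By symmetry, the normalizing constant is $\sqrt\pi N!\,a_N(\kappa)/2$. Given this pair, take independently

$$g\sim N\Big(0,\frac{I_N}{1+u}\Big),\qquad\alpha\sim N\Big(\frac{\lambda}{1+2u},\frac2{1+2u}\Big),\qquad c\sim N(0,2).$$

Set $K=G+\lambda I$ and $Y=(\alpha-g^TK^{-1}g)_+\mathbf 1\{K\succ0\}$. Note that $0\le Y\le\alpha_+$.

**Lemma 3.1.** *For a random hard matrix and any Borel function $f\ge0$,*

$$\mathbb E\big[f(\lambda,r,b^Tx_0,c);\lambda>0\big]=\frac14\int_0^\infty\Big(\frac u{1+u}\Big)^{N/2}\frac{a_N(\kappa)}{\sqrt{1+2u}}\;\mathbb E_u\big[Y^2f(\lambda,r,u\alpha,c)\big]\,dr .$$

**Proof.** The unordered eigenvalues of $\mathrm{GOE}(k)$ have density $Z_k^{-1}\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum\lambda_i^2/4}$, where $Z_k/Z_{k-1}=2^{(k+3)/2}\Gamma(1+k/2)$.

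Separate the smallest eigenvalue $-\lambda$ of $Q$. Since $b$ is isotropic in $v^\perp$, we may replace the restriction of $H$ to $v^\perp$ by $\hat H=\hat G+\lambda I$ with $\hat G\sim\mathrm{GOE}(n-1)$, and integrate against

$$\frac{nZ_{n-1}}{Z_n}\,e^{-\lambda^2/4}\det\hat H\;\mathbf 1\{\hat H\succ0\}\,d\lambda .$$

The substitution $b=\hat Hx_0$ contributes $(2\pi)^{-(n-1)/2}\det\hat H\,e^{-\|\hat Hx_0\|^2/2}dx_0$. Pass to polar coordinates, and use orthogonal invariance to take $x_0=re_1$. By the duplication formula for $\Gamma$, the constants multiply to

$$\frac{nZ_{n-1}}{Z_n}\,(2\pi)^{-(n-1)/2}\,\frac{2\pi^{(n-1)/2}}{\Gamma((n-1)/2)}=\frac1{2\sqrt\pi\,N!},$$

and the radial measure is $r^Ndr$.

Write $\hat H=\begin{bmatrix}\alpha&g^T\\g&K\end{bmatrix}$. Then

$$(\det\hat H)^2\mathbf 1\{\hat H\succ0\}=(\det K)^2Y^2,\qquad b^Tx_0=u\alpha,\qquad\|\hat Hx_0\|^2=u(\alpha^2+\|g\|^2).$$

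Given $\lambda$, we have $\alpha\sim N(\lambda,2)$ and $g\sim N(0,I_N)$. Absorbing the weight $e^{-u(\alpha^2+\|g\|^2)/2}$ changes these laws into those of $\mathbb P_u$. It leaves the factor

$$(1+u)^{-N/2}(1+2u)^{-1/2}\exp\Big(-\frac{u\lambda^2}{2(1+2u)}\Big).$$

The exponential combines with $e^{-\lambda^2/4}$ to give $e^{-\kappa\lambda^2}$. Normalizing the law of $(\lambda,G)$ completes the proof. $\square$

**Lemma 3.2.** *Let $z=\kappa/(1-\kappa)$. Uniformly for $\kappa$ in compact subsets of $(0,1/2)$,*

$$a_N(\kappa)\sim\kappa^{-1/2}(1-z)^{-5/2}(\pi N)^{-1/2}z^{-N}.$$

**Proof.** Kösters [13, Lemma 2.3] proved an identity whose Gaussian case is

$$\sum_{N\ge0}\mathbb E\det(G+\lambda I_N)^2\,\frac{x^N}{N!}=\frac{\exp\big(\lambda^2x/(1+x)\big)}{(1-x)^{5/2}(1+x)^{1/2}},\qquad|x|<1 .$$

For $0<x<z$, multiply by $e^{-\kappa\lambda^2}/\sqrt\pi$ and integrate. All terms are nonnegative, so

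$$\sum_Na_N(\kappa)x^N=\kappa^{-1/2}(1-x)^{-5/2}(1-x/z)^{-1/2}.$$

Let $e_j$ and $f_j$ be the Taylor coefficients of $(1-x)^{-5/2}$ and $(1-x)^{-1/2}$. Then $a_N=\kappa^{-1/2}z^{-N}\sum_{j\le N}e_jz^jf_{N-j}$. We have $f_N\sim(\pi N)^{-1/2}$ and $f_{N-j}/f_N\le C\sqrt{j+1}$. Since $z$ stays away from 1, dominated convergence applies uniformly. $\square$

**Lemma 3.3.** *Let $t=(\kappa(1-\kappa))^{-1/2}$. The following hold uniformly for $u$ in bounded sets.*

**(1)** *For each $\varepsilon>0$, $\mathbb P_u(|\lambda/\sqrt N-t|>\varepsilon)\le Ce^{-\gamma N}$. Each moment of $\lambda/\sqrt N$ and of $\alpha/\sqrt N$ is bounded.*

**(2)** *In $\mathbb P_u$-probability,*

$$\frac\alpha{\sqrt N}\to\frac t{1+2u},\qquad\frac Y{\sqrt N}\to\frac{3t}{4(1+u)(1+2u)}.$$

**Proof.** The derivative of $\log z$ with respect to $\kappa$ is $t^2$. For small $|y|$, Lemma 3.2 therefore gives

$$\mathbb E_ue^{y\lambda^2}=a_N(\kappa-y)/a_N(\kappa)\le C\exp\big(N(yt^2+Cy^2)\big).$$

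Markov's inequality yields (1) and the limit of $\alpha/\sqrt N$.

Choose $\varepsilon>0$ with $t\ge2+3\varepsilon$ for all $u$ considered, and fix $\lambda$ with $|\lambda/\sqrt N-t|\le\varepsilon$. We show that the weight $(\det K)^2$ does not change the typical behavior of $G$. Let

$$\Phi(G)=\sum_j\log\max\big(|\lambda_j(K)|/\sqrt N,\ \varepsilon\big).$$

By the Hoffman–Wielandt inequality, $\Phi$ is $1/\varepsilon$-Lipschitz in the Frobenius norm. Also $|\det K|\le N^{N/2}e^\Phi$, with equality when $\|G\|\le(2+\varepsilon)\sqrt N$. Under the GOE law that event has probability tending to one. Gaussian concentration then gives

$$\mathbb E(\det K)^4\le CN^{2N}e^{4\mathbb E\Phi},\qquad\mathbb E(\det K)^2\ge\gamma N^Ne^{2\mathbb E\Phi}.$$

By the Cauchy–Schwarz inequality, an event of GOE probability $p$ has conditional $\mathbb P_u$-probability at most $C\sqrt p$. So the norm bound and the semicircle law for $G$ persist under $\mathbb P_u$.

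Thus $K\succeq\varepsilon\sqrt NI$ with probability tending to one, and in probability

$$\frac{\operatorname{tr}K^{-1}}{\sqrt N}\to\frac{t-\sqrt{t^2-4}}2=\kappa t .$$

Given such a $K$, the variable $g^TK^{-1}g$ has mean $\operatorname{tr}K^{-1}/(1+u)$ and variance at most $2/\varepsilon^2$. Finally,

$$\frac t{1+2u}-\frac{\kappa t}{1+u}=\frac{3t}{4(1+u)(1+2u)}>0 .\qquad\square$$

## 4 A fixed radius: the asymptotic formula

Define

$$\beta(r)=\frac{r\,(3+4r^2)}{\sqrt{1+r^2}\,(1+4r^2)}=\tanh(3\operatorname{arcsinh}r).$$

**Theorem 4.1.** *In the Gaussian model (1.1), for every fixed $\Delta>0$,*

$$P_n(\Delta)\sim\frac{\sqrt3}{64\sqrt{2\pi}}\;\frac{(1+4\Delta^2)^{1/2}(3+4\Delta^2)^{7/2}}{(1+\Delta^2)^{1/2}}\;n^{-3/2}\,\beta(\Delta)^{n-2}\qquad(n\to\infty).$$

Since $\beta(1)^2=49/50$, this contains (1.2).

**Proof.** We have $z=(1+4u)/(3+4u)$ and $\kappa(1+2u)=(1+4u)/4$. Hence (2.3) and Lemmas 3.1 and 3.2 give

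$$P_n(\Delta)=\frac{1+o(1)}{2\pi\sqrt{2N}}\int_0^\Delta\beta(r)^N(1+4u)^{-1/2}\Big(\frac{3+4u}2\Big)^{5/2}\mathbb E_u[Y^2W]\,dr,\tag{4.1}$$

where $W$ is evaluated at $D=\lambda\Delta^2+u\alpha-c$. We treat the expectation and the integral in turn.

**Part 1.** We claim that, uniformly for $0<r<\Delta$,

$$\mathbb E_u[Y^2W]=s\sqrt N\,\big(A(u)+o(1)\big)+O(e^{-\gamma N}),\tag{4.2}$$

where

$$A(u)=\frac{9t}{8(1+u)(1+2u)^2\big(\Delta^2+\frac u{1+2u}\big)}.$$

Let $\mathcal E=\{\lambda>\sqrt N,\ c<\Delta^2\sqrt N/2\}$. Its complement has exponentially small probability by Lemma 3.3. Since $W\le2\sqrt R$ and $\mathbb E_uY^4\le CN^2$, the complement contributes $O(e^{-\gamma N})$.

On $\mathcal E\cap\{Y>0\}$ we have $\alpha>0$, and hence $D\ge\Delta^2\sqrt N/2$. On this event,

$$\frac{Y^2\overline W}{s\sqrt N}=\frac{2(1+u)Y^2}{D\sqrt N}\le\frac{C\alpha^2}N .$$

By Lemma 3.3, the left side is uniformly integrable and tends in probability to $A(u)$. On the same event $\lambda D\ge\Delta^2N/2$, while $\tau=o(n)$. For each fixed $T$, Lemma 2.4 therefore gives

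$$(1-\varepsilon_T-o(1))\,\overline W\le W_T\le W\le\overline W.\tag{4.3}$$

Letting first $n\to\infty$ and then $T\to\infty$ proves (4.2).

**Part 2.** As a function of $u$, $\log\beta$ has derivative

$$\nu(u)=\frac3{2u(1+u)(1+4u)(3+4u)}>0 .$$

So the integral in (4.1) concentrates at its upper endpoint. The substitution $y=N(\Delta^2-r^2)=Ns^2$ gives

$$\int_0^\Delta\beta(r)^Ns\,dr\sim\frac{\beta(\Delta)^N}{2\Delta N^{3/2}}\int_0^\infty\sqrt y\,e^{-\nu(\Delta^2)y}dy=\frac{\sqrt\pi\,\beta(\Delta)^N}{4\Delta\,(N\nu(\Delta^2))^{3/2}}.\tag{4.4}$$

The exponentially small term in (4.2) is negligible in comparison. At $u=\Delta^2$, the formula $t=4(1+2u)/\sqrt{(1+4u)(3+4u)}$ gives

$$A(u)=\frac9{4u(1+u)^2\sqrt{(1+4u)(3+4u)}}.$$

Substituting this, (4.2) and (4.4) into (4.1) proves the theorem. $\square$

Example 6.1 of [1] shows that the line through $x_+$ and $x_-$ need not contain any good feasible point. For Gaussian data it typically does, even after conditioning on a gap.

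**Corollary 4.2.** *In the model (1.1) with fixed $\Delta$, let $\bar x$ be the feasible one of the points $x_\pm$. For each $\varepsilon>0$ there is a constant $C$ such that, for all large $n$,*

$$\mathbb P\big(q_0(\bar x)-v(SP)\le C/n\ \big|\ \mathcal G\big)\ge1-\varepsilon .$$

*The same bound therefore holds for the gap $v(QP)-v(SP)$.*

**Proof.** Let $\mathcal B$ be defined by (2.4), $D\ge\Delta^2\sqrt N/2$ and $Ns^2\le T$. Apply Proposition 2.3 to $\mathcal B$ and repeat the preceding computation. By (4.3) and (4.4), the conditional probability of $\mathcal B$ exceeds $1-\varepsilon$ when $T$ is large and $n$ is large enough. On $\mathcal B$, the identity $v(SP)=L(\bar x)$ and (2.2) give

$$q_0(\bar x)-v(SP)=\tan\theta^*\,|q_2(\bar x)|\le4s|\eta|\tan\theta^*\le C/n,$$

with $C$ depending on $T$ and $\Delta$. $\square$

## 5 The worst radius

As $\Delta\to\infty$ we have $1-\beta(\Delta)\sim1/(32\Delta^6)$. This suggests that the exponential decay ends at radii of order $n^{1/6}$. We now analyze that range, together with all smaller and larger radii.

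For $Q\sim\mathrm{GOE}(n)$, put $\ell_j=n^{1/6}(\lambda_j(Q)+2\sqrt n)$ and $h_j=\ell_j-\ell_1$. We use two published results.

1. For each $k$, $(\ell_1,\dots,\ell_k)$ converges in law to $(\Lambda_1,\dots,\Lambda_k)$, where $\Lambda_1<\Lambda_2<\cdots$ are the eigenvalues of the stochastic Airy operator with parameter 1. This is due to Ramírez, Rider and Virág [14].
2. The expected spectral distribution function of $Q/\sqrt n$ is uniformly within $C/n$ of the semicircle distribution function [16]. Hence

$$\mathbb E\,\#\{j:\ell_j\le x\}\le C(1+x)^{3/2}\qquad(x\ge0).\tag{5.1}$$

Let $\xi_2,\xi_3,\dots$ be independent standard Gaussians, independent of the eigenvalues, and set

$$X_n=\sum_{j=2}^n\frac{\xi_j^2}{h_j^2},\qquad S_n=\sum_{j=2}^n\frac1{h_j^2},\qquad X=\sum_{j=2}^\infty\frac{\xi_j^2}{(\Lambda_j-\Lambda_1)^2}.$$

Expanding $b$ in the eigenvectors of $Q$, we may write $r^2=n^{1/3}X_n$ for a random hard matrix.

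**Lemma 5.1.** *The series $X$ converges almost surely, and $X_n$ converges in law to $X$. Moreover, $\mathbb EX_n^{11/20}\le C$ for all large $n$.*

**Proof. Part 1: convergence.** Let $x\ge1$. On the event $\{\ell_1<x/2,\ \ell_{k+1}>x\}$ we have

$$\sum_{j>k}h_j^{-2}\le4\sum_{\ell_j>x}\ell_j^{-2}.$$

By (5.1), the right side has mean at most $Cx^{-1/2}$, and $\mathbb P(\ell_{k+1}\le x)\le Cx^{3/2}/k$. Choose $x$ large and then $k$ large. It follows that the tails of $S_n$ and $X_n$ are small in probability, uniformly in $n$. Together with the convergence of finitely many $\ell_j$, this proves the first two assertions. It also shows that $S_n$ is tight.

**Part 2: the moment bound.** We use standard facts about log-concave measures [7]: marginals are log-concave (Prékopa), and the moments and quantiles of the absolute value of a linear functional are comparable (Borell).

The function $\varphi=S_n^{-1/2}$ is positive and concave on the cone $\ell_1<\dots<\ell_n$, and $\varphi\le h_2$. By tightness there are $m_1,m_2>0$ such that, for large $n$,

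$$\mathbb P(\varphi>m_1,\ h_2\le m_2)\ge1/2 .\tag{5.2}$$

The density of $(\ell_1,\dots,\ell_n)$ is log-concave. It remains so when the Vandermonde factor $h_2$ is removed. Thus $d\tilde{\mathbb P}=d\mathbb P/(wh_2)$, with $w=\mathbb Eh_2^{-1}$, is a log-concave probability measure.

The inequality $\tilde{\mathbb E}h_2^2\le C(\tilde{\mathbb E}h_2)^2$ reads $w\,\mathbb Eh_2\le C$. By (5.2), $\mathbb Eh_2\ge m_1/2$, so $w\le C$. Using (5.2) again,

$$\tilde{\mathbb P}(\varphi>m_1)\ge\frac1{2wm_2}\ge\gamma .$$

The function $y\mapsto\tilde{\mathbb P}(\varphi>y)$ is log-concave and equals 1 at $y=0$. Hence $\tilde{\mathbb P}(\varphi\le\varepsilon)\le C\varepsilon$. For $0<\varepsilon<1$ we obtain

$$\mathbb P(\varphi\le\varepsilon,\ h_2\le\varepsilon^{1/5})\le w\,\varepsilon^{1/5}\,\tilde{\mathbb P}(\varphi\le\varepsilon)\le C\varepsilon^{6/5}.\tag{5.3}$$

For the remaining case, let $U=\sum_{j\ge2}(1+h_j)^{-2}$. Then

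$$U\le(1+|\ell_1|)^2\sum_j\big(1+(\ell_j)_+\big)^{-2}.$$

The last sum has bounded mean by (5.1). The variable $\ell_1$ is log-concave and tight, so its sixth moment is bounded. Hölder's inequality gives $\mathbb EU^{3/4}\le C$. If $h_2>\varepsilon^{1/5}$, then $S_n\le4\varepsilon^{-2/5}U$. Therefore

$$\mathbb P(\varphi\le\varepsilon,\ h_2>\varepsilon^{1/5})\le\mathbb P(U\ge\varepsilon^{-8/5}/4)\le C\varepsilon^{6/5}.\tag{5.4}$$

By (5.3) and (5.4), $\mathbb P(S_n\ge y)\le Cy^{-3/5}$. Since $11/20<3/5$, Jensen's inequality in the variables $\xi_j$ yields $\mathbb EX_n^{11/20}\le\mathbb ES_n^{11/20}\le C$. $\square$

**Theorem 5.2.** *For $\delta>0$ let*

$$F(\delta)=\frac1{\sqrt{2\pi}\,\delta^2}\;\mathbb E\Big[X\,(\delta^2-X)_+^{1/2}\Big].$$

*Then $F$ is continuous and positive, and it tends to zero as $\delta\to0$ and as $\delta\to\infty$. In the Gaussian model (1.1),*

$$\sup_{\delta>0}\big|n^{1/3}P_n(\delta n^{1/6})-F(\delta)\big|\to0 .$$

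*In particular, $\sup_{\Delta>0}P_n(\Delta)\sim(\max F)\,n^{-1/3}$. If $\Delta_n/n^{1/6}$ tends to $0$ or to $\infty$, then $P_n(\Delta_n)=o(n^{-1/3})$.*

**Proof.** Continuity follows from dominated convergence. Given the $\Lambda_j$, the variable $X$ is a convergent series of independent squared Gaussians with positive weights. It lies in $(0,\delta^2)$ with positive probability, so $F(\delta)>0$. In this proof the constants do not depend on $\Delta=\delta n^{1/6}$.

**Part 1: $\Delta\le1$.** Lemma 2.4 bounds $P_n(\Delta)$ by $C\,\mathbb P(r<1,\lambda>0)$. By Lemmas 3.1–3.3, this is at most $C\sqrt n\,\beta(1)^n$. Also $F(\delta)\le\delta\le n^{-1/6}$. So this range is negligible.

**Part 2: a uniform bound for $\Delta\ge1$.** Let $\mathcal B=\{\lambda\ge\sqrt n,\ c\le\sqrt n/2\}$. Outside an event of probability $Ce^{-\gamma n}$, the following three statements hold:

- $\|Q_0\|,\|Q_2\|\le3\sqrt n$;
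- $|c_0|+|c_2|\le\sqrt n/2$;
- $\lambda_1(Q(\theta))\le-\frac32\sqrt n$ at every point of a fixed grid of mesh $1/20$ in $[0,\pi/2]$.

They imply that $M(\theta)$ satisfies the inequalities of $\mathcal B$ for every $\theta\in[0,\pi/2]$. Proposition 2.3 then gives

$$P_n(\Delta)=(2\pi)^{-1/2}\,\mathbb E[W;\mathcal B]+O(e^{-\gamma n}).\tag{5.5}$$

Since $b^Tx_0\ge0$, on $\mathcal B$ we have $D\ge\sqrt n\Delta^2/2$. Hence

$$n^{1/3}W\le n^{1/3}\overline W\le\frac4\delta\,\big(n^{-1/3}+X_n\big)\,\mathbf 1\{X_n<\delta^2\}.\tag{5.6}$$

The right side is at most $8\delta$, because $\Delta\ge1$. By Lemma 5.1, $\mathbb E[X_n;X_n<\delta^2]\le C\delta^{9/10}$. Therefore

$$n^{1/3}P_n(\Delta)\le C\min(\delta,\delta^{-1/10})+O(n^{1/3}e^{-\gamma n}).\tag{5.7}$$

**Part 3: the limit.** Let $\delta_n\to\delta\in(0,\infty)$ and $\Delta=\delta_nn^{1/6}$. On $\mathcal B$ we have $R/D\le4/\sqrt n$ and $R\tau/(\lambda D)\le4\tau/n$. By Lemma 2.4, $W=(1+o(1))\overline W$ uniformly on $\mathcal B$.

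On $\{r<\Delta\}$ we have $0\le b^Tx_0\le\|b\|\Delta$. In probability, $\|b\|/\sqrt n\to1$ and $\lambda/\sqrt n\to2$. Thus $D/(\sqrt n\Delta^2)\to2$ in probability on that event, and $\mathbb P(\mathcal B)\to1$. By Lemma 5.1,

$$n^{1/3}W\mathbf 1_{\mathcal B}\ \longrightarrow\ \delta^{-2}X(\delta^2-X)_+^{1/2}\quad\text{in law}.$$

These variables are bounded by (5.6). Hence (5.5) gives $n^{1/3}P_n(\Delta)\to F(\delta)$.

The convergence is therefore uniform on compact subsets of $(0,\infty)$. Passing to the limit in (5.7) gives $F(\delta)\le C\min(\delta,\delta^{-1/10})$. This bound, (5.7) and Part 1 make the convergence uniform on all of $(0,\infty)$. $\square$

## 6 Bounded entries

The exact computations above use orthogonal invariance, which the uniform entries of [1] lack. We do not know the exponential rate for that ensemble, but exponential decay itself can be proved. As in [17], the idea is to control all multipliers at once.

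**Proposition 6.1.** *Let the entries of $b_0,b_2$, and those of $Q_0,Q_2$ on and above the diagonal, be i.i.d. with a fixed centered, bounded, nondegenerate law. Let $c_0,c_2$ be arbitrary, possibly depending on these entries. For fixed $\Delta$, $\mathbb P(\mathcal G)\le Ce^{-\gamma n}$.*

**Proof.** Normalize the variance to one, and fix $\theta$ and a small $\varepsilon>0$. Let $\Pi$ be the spectral projector of $Q(\theta)$ for the eigenvalues below $(-2+\varepsilon)\sqrt n$. With probability at least $1-Ce^{-\gamma n}$,

$$\|Q(\theta)\|\le(2+\varepsilon)\sqrt n,\qquad\operatorname{rank}\Pi\ge2\gamma_0\varepsilon^{3/2}n,\qquad\|\Pi b(\theta)\|^2\ge\gamma_0\varepsilon^{3/2}n,$$

where $\gamma_0>0$ is an absolute constant. The first bound follows from the convergence of the norm and Talagrand's inequality. The second follows from the semicircle law and the bounded differences inequality, since changing one row and column changes the rank of $\Pi$ by at most two. The third follows from Talagrand's inequality, since $b(\theta)$ is independent of $\Pi$.

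On this event, $J(\theta)=(Q(\theta)+(2+2\varepsilon)\sqrt nI)^{-1}$ satisfies

$$0\prec J(\theta)\preceq\frac I{\varepsilon\sqrt n},\qquad\|J(\theta)b(\theta)\|^2\ge\frac{\gamma_0}{9\sqrt\varepsilon}.$$

Choose $\varepsilon$ so that the last quantity exceeds $(\Delta+1)^2$. With probability at least $1-Ce^{-\gamma n}$ we also have $\|Q_i\|,\|b_i\|\le C\sqrt n$ for $i=0,2$. Apply the estimates on a sufficiently fine grid of angles, independent of $n$. The resolvent identity then gives $J(\theta)\succ0$ and $\|J(\theta)b(\theta)\|>\Delta$ for all $\theta\in[0,\pi/2]$.

Suppose that a gap occurs nevertheless. Lemma 2.2 is deterministic, so it provides an angle $\theta^*$ at which $b=Hx_0$ and $\|x_0\|<\Delta$. The matrix $H$ is positive semidefinite and singular, so $J^{-1}-H$ is a positive multiple of $I$. Hence $\|Jb\|=\|JHx_0\|\le\|x_0\|<\Delta$, a contradiction. $\square$

The experiment in [1] adjusts the constant term of $q_2$ to enforce the Slater condition. Since $c_2$ is arbitrary in Proposition 6.1, the bound covers that experiment as it was run.

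## References

[1] W. Ai and S. Zhang. *Strong duality for the CDT subproblem: a necessary and sufficient condition.* SIAM J. Optim., 19 (2009), 1735–1756.

[2] D. Amelunxen and P. Bürgisser. *Intrinsic volumes of symmetric cones and applications in convex programming.* Math. Program., 149 (2015), 105–130.

[3] G. W. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.

[4] J. Baik, E. Collins-Woodfin, P. Le Doussal and H. Wu. *Spherical spin glass model with external field.* J. Stat. Phys., 183 (2021), article 31.

[5] A. Beck and Y. Eldar. *Strong duality in nonconvex quadratic optimization with two quadratic constraints.* SIAM J. Optim., 17 (2006), 844–860.

[6] D. Belius, J. Černý, S. Nakajima and M. Schmidt. *Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field.* arXiv:2104.06345.

[7] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies.* American Mathematical Society, 2014.

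[8] P. Breiding, K. Kozhasov and A. Lerario. *Random spectrahedra.* SIAM J. Optim., 29 (2019), 2608–2624.

[9] S. Burer and Y. Ye. *Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs.* Math. Program., 181 (2020), 1–17.

[10] M. R. Celis, J. E. Dennis and R. A. Tapia. *A trust region strategy for nonlinear equality constrained optimization.* In Numerical Optimization 1984, SIAM, Philadelphia, 1985, 71–82.

[11] X. Chen and Y. Yuan. *On maxima of dual function of the CDT subproblem.* J. Comput. Math., 19 (2001), 113–124.

[12] Y. V. Fyodorov and P. Le Doussal. *Topology trivialization and large deviations for the minimum in the simplest random optimization.* J. Stat. Phys., 154 (2014), 466–490.

[13] H. Kösters. *On the second-order correlation function of the characteristic polynomial of a real symmetric Wigner matrix.* Electron. Commun. Probab., 13 (2008), 435–447.

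[14] J. A. Ramírez, B. Rider and B. Virág. *Beta ensembles, stochastic Airy spectrum, and a diffusion.* J. Amer. Math. Soc., 24 (2011), 919–944.

[15] M. Salahi, A. Taati and H. Wolkowicz. *Local nonglobal minima for solving large scale extended trust region subproblems.* arXiv:1512.07628.

[16] D. A. Timushev, A. N. Tikhomirov and A. A. Kholopov. *Rate of convergence to the semi-circular law for the Gaussian orthogonal ensemble.* Theory Probab. Appl., 52 (2008), 171–177.

[17] A. L. Wang and F. Kılınç-Karzan. *A geometric view of SDP exactness in QCQPs and its applications.* arXiv:2011.07155.
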